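# Glocal Importance Sampling: Local Lipschitz constants can help even when they move!

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling for finite sums is analyzed with one Lipschitz constant per example, chosen to hold over a whole region. But in many problems only a few examples have high curvature at any one point, and these examples change from point to point. We determine how much this helps when minimizing a sum of $n$ smooth convex functions plus a regularizer $\frac\mu2\|w\|^2$, given the values, gradients and proximal operators of the functions. Suppose that the local Lipschitz constants add up to at most $\mu\kappa$ at each point of a sublevel set. We give a method that, once it is well inside this set, halves the sub-optimality using $\tilde O(n\kappa^{1/3}+\sqrt{n\kappa})$ oracle calls in expectation. The constants may be unknown and discontinuous, and the method adapts to all sublevel sets at once. To our knowledge, the best previous bound under this assumption was the full-gradient cost $n\sqrt\kappa$. For twice continuously differentiable functions and a bound on only the directional constants, the same method needs $\tilde O(n\kappa^{2/5}+n^{3/4}\sqrt\kappa)$ calls. For a constant-factor reduction in high dimension, both bounds are optimal up to logarithms, as is the method under a bound on any symmetric norm of the local constants. Under a known global bound $L$ on the sum of the constants, proximal operators can be avoided at an additive cost of $\tilde O((L/\mu)^{5/2})$ per halving.

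## 1 Setting the Sampling Probabilities

We consider the regularized finite sum
$$f(w)=\sum_{i=1}^n f_i(w)+\frac\mu2\|w\|^2,\qquad w\in\mathbb R^d, \tag{1}$$
where $\mu>0$ and each $f_i$ is convex with a Lipschitz gradient. We write $w_*$ for the minimizer, $f_*$ for the minimum, and $S_\delta=\{w: f(w)-f_*\le\delta\}$. As in Woodworth and Srebro (2016), an *oracle call* at $(i,w,s)$ returns $f_i(w)$, $\nabla f_i(w)$, and the minimizer of $f_i(u)+\frac s2\|u-w\|^2$. For linear models this minimizer is found by a one-dimensional search.

Stochastic methods do better if they visit highly curved examples more often. The relevant curvature is local.

**Definition 1 (Local constants).** $L_i(w)$ is the limit, as $\rho\downarrow0$, of the Lipschitz constant of $\nabla f_i$ on the ball of radius $\rho$ around $w$. If $f_i$ is $C^2$, then $L_i(w)=\|\nabla^2f_i(w)\|$.

These numbers can be combined over a region in two ways:
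$$\kappa=\frac1\mu\sup_w\sum_iL_i(w)\qquad\text{and}\qquad\kappa^{\rm fix}=\frac1\mu\sum_i\sup_wL_i(w).$$
Nesterov's accelerated gradient method (NAG) halves the sub-optimality with $O(n+n\sqrt\kappa)$ calls. Accelerated variance reduction with Lipschitz sampling needs $O(n+\sqrt{n\kappa^{\rm fix}})$ calls (Allen-Zhu, 2017). When the examples take turns being curved, $\kappa^{\rm fix}$ can be as large as $n\kappa$, and the second bound is no better than the first.

A practical response is to sample according to running estimates of the local constants (Schmidt et al., 2017). In their work on global-local ("glocal") smoothness, Fox et al. (2026) list the analysis of such sampling as an open problem. We resolve its finite-sum form in the oracle model above.

Section 3 gives a method whose complexity depends on the local constants one point at a time, together with a lower bound that matches up to logarithms. Section 4 removes the proximal operators at an additive cost that depends on $n$ only logarithmically.

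We emphasize that nothing is assumed about how $L_i(w)$ varies with $w$. An estimate taken at one point may therefore be useless at the next. Our method replaces the $f_i$ with functions whose local constants cannot change quickly, and we show that this changes $f$ very little on the sublevel set.

## 2 How much do Local Constants help?

Sampling according to fixed Lipschitz constants is well understood (Needell et al., 2014; Xiao and Zhang, 2014; Allen-Zhu, 2017). Vainsencher et al. (2015) improve on it using known bounds for each example over a ball containing the solution. This shrinks the region, but still takes a separate supremum for each example. Zhao et al. (2022) learn the sampling distribution online. We know of no result in this literature that improves the worst-case bound $n\sqrt\kappa$ when only $\kappa$ is bounded.

Mean-square smoothness does take the supremum after the sum, and has complexity of order $n+n^{3/4}\sqrt\kappa$ up to logarithms in its own condition number (Allen-Zhu, 2018; Zhou and Gu, 2019). However, a second moment charges an extra factor of $\sqrt n$ when one example carries all the curvature. Our assumptions need only first moments.

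The closest work in technique is by Carmon et al. (2021), who minimize a maximum of $n$ losses. They use that softmax weights are stable on small balls, and apply ball acceleration (Carmon et al., 2020). Their bounds have the same shape as our bound in terms of $\kappa$. A general sum has no such stability, and our main step is to create it.

The tool we use is smoothing by infimal convolution (Beck and Teboulle, 2012), with a kernel related to the exponential method of multipliers (Tseng and Bertsekas, 1993). Our outer loop borrows the momentum damping of Carmon et al. (2022), and our inner loop is proximal SVRG (Xiao and Zhang, 2014). The lower bound combines the chain of Nesterov (2018), the random directions of Woodworth and Srebro (2016), and the random placement of links used by Carmon et al. (2021).

## 3 Glocal Smoothness of Finite Sums

The following quantity will be the number of passes through the data needed to halve the sub-optimality, up to logarithms.

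**Definition 2 (Pass number).** $K(\delta)$ is the smallest integer $K\ge1$ such that, at every $w\in S_\delta$, the largest $\min\{K,n\}$ of the numbers $L_1(w),\dots,L_n(w)$ have mean at most $\mu K^2$. We write $\bar K=K(\infty)$ for the global value.

The examples with the largest constants may differ at every point. Any integer above $K(\delta)$ also satisfies the condition. Unless stated otherwise, $\tilde O$ hides a fixed power of $\log(2n\bar K)$.

### 3.1 Local Constants of Linear Models

For logistic regression with features $\|x_i\|\le1$ we have $L_i(w)\le f_i(w)$ (Fox et al., 2026). Hence $\sum_iL_i(w)\le f_*+\delta$ on $S_\delta$.

No such bound holds for the sum of the suprema. With orthonormal features, setting one margin to zero and leaving the others optimal raises $f$ by at most $\ln2$. On $S_1$ we therefore have $\mu\kappa^{\rm fix}=n/4$, while $\mu\kappa\le f_*+1$ and $f_*\to0$ as $\mu\to0$.

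For the Huber and squared hinge losses with unit curvature, $\sum_iL_i(w)$ is at most the number of examples on the closed quadratic part of the loss. Here the local constants are discontinuous.

### 3.2 Complexity under Glocal Smoothness

**Theorem 1.** *Let $f$ be as in (1). Given $\mu$, a point $w_0$, a bound $\Delta_0\ge f(w_0)-f_*$ and $\epsilon\in(0,\Delta_0)$, the method of Section 3.4 returns $w$ with $f(w)-f_*\le\epsilon$. Its expected number of oracle calls is*
$$\tilde O\Big(\sum_{0\le j<\log_2(\Delta_0/\epsilon)}n\,K(2^{1-j}\Delta_0)\Big).$$
*In particular, for all $\delta\in[\epsilon,\Delta_0]$ simultaneously, it is*
$$\tilde O\Big(n\bar K\log\frac{2\Delta_0}\delta+nK(\delta)\log\frac{2\delta}\epsilon\Big).$$

The method is given no smoothness constants and does not require interpolation. One can always take $\Delta_0=\|\nabla f(w_0)\|^2/(2\mu)$.

### 3.3 Making the Local Constants Stable

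Fix a point $\bar w$, a level $\Delta>0$ and an integer $K\ge1$. We call this triple *valid* if $f(\bar w)-f_*\le\Delta$ and $K\ge K(2\Delta)$. Set
$$k=\min\{K,n\},\quad\Lambda=2+\ln(nK),\quad\lambda=96\Lambda\mu K^2,\quad m=64\Lambda^2k,\quad r=\sqrt{\frac{\Delta}{\lambda m}}.$$
With $a_i=\nabla f_i(\bar w)$, define the *exponential envelopes*
$$p_i(w)=\min_u\big\{f_i(u)+\langle a_i,w-u\rangle+\chi(w-u)\big\},\qquad\chi(v)=\lambda r^2\Big(e^{\|v\|/r}-1-\frac{\|v\|}r\Big). \tag{2}$$
Each $p_i$ is convex and differentiable. Let
$$P(w)=\sum_ip_i(w)+\frac\mu2\|w\|^2,\qquad\sigma_i(w)=\lambda+\frac{\|\nabla p_i(w)-a_i\|}r.$$
The number $\sigma_i(w)$ is read off a single gradient of $p_i$. It bounds the local constant of $p_i$, and it changes slowly (Appendix A).

**Lemma 1.** *For all $w,w'$,*
$$\|\nabla p_i(w)-\nabla p_i(w')\|\le\max\{\sigma_i(w),\sigma_i(w')\}\,\|w-w'\|.$$
*If $\|w-w'\|\le r/2$, then $\sigma_i(w')\le2\sigma_i(w)$.*

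The next lemma shows that Definition 2 makes $P$ an accurate substitute for $f$ (Appendix B).

**Lemma 2.** *For a valid triple and every $w$:*

*(a) $f_*-\Delta/8\le P(w)\le f(w)$.*

*(b) If $P(w)\le f_*+\Delta$, then $f(w)\le P(w)+\Delta/8$.*

*(c) $\frac1n\sum_i\sigma_i(w)\le\lambda\big[4+\frac mn\big(3+8\frac{P(w)-f_*}\Delta\big)\big]$.*

### 3.4 The Algorithm

Set
$$\theta=\sqrt{\mu/\lambda},\qquad R=\sqrt{2\Delta/\mu},\qquad T=8m+\frac{64+80m/n}\theta,\qquad\tau=\frac\Delta{(62T)^2}.$$
Note that $T=O(\Lambda^{5/2}K)$.

An *evaluation* of $p_i$ at $w$ is a deterministic rule returning an affine minorant of $p_i$. We write $g_i(w)$ for its slope and $\tau_i(w)$ for its distance below $p_i$ at $w$. We require $\sum_i\tau_i(w)\le\tau$. Appendix C implements an evaluation with logarithmically many oracle calls.

**Halve$(\bar w,\Delta,K)$.** Start with $w=z=\bar w$, repeat the following round $\lceil10T\rceil$ times, and return $w$.

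1. Evaluate all $p_i$ at $c=(1-\theta)w+\theta z$. Set $\tilde\sigma_i=\lambda+\|g_i(c)-a_i\|/r$ and $\alpha=\frac1n\sum_i\tilde\sigma_i$.
2. Approximately minimize $Q(u)=P(u)+\frac\alpha2\|u-c\|^2$ over $\|u-c\|\le r/2$. Use the SVRG method of Appendix C, which samples $i$ with probability proportional to $\tilde\sigma_i$. Call the result $\tilde w$.
3. Replace $z$ by $\Pi(z+(\tilde w-c)/\theta)$, where $\Pi$ projects onto the ball of radius $R$ around $\bar w$.
4. Replace $w$ by whichever of $w$ and $\tilde w$ has the smaller evaluated value of $P$.

**Proposition 1.** *For a valid triple, Halve returns a point of $S_{\Delta/2}$ with probability at least $1/2$. For any triple, it uses at most $nK$ times a fixed polynomial in $\log\big(2nK\bar K(1+\frac{f(\bar w)-f_*}\Delta)\big)$ calls.*

The proof is in Appendix D.

The full method works in phases. Phase $j$ starts from a point known to lie in $S_{\Delta_j}$, where $\Delta_j=2^{-j}\Delta_0$. It performs a *trial* from this point for $K=1,2,4,\dots$ until one succeeds.

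A trial uses $J=1+\lceil2\log_2(nK^2+1)\rceil$ levels. For $\Delta=\Delta_j,\Delta_j/2,\dots,2^{1-J}\Delta_j$ in turn, it runs Halve independently $\lceil\log_2(4J)\rceil$ times from the current point. It then keeps the point with the smallest $f$ among the current point and the outputs. The trial succeeds if its last point satisfies $\|\nabla f(w)\|^2\le\mu\Delta_j$, and that point starts the next phase. The method stops once $\Delta_j\le\epsilon$.

### 3.5 Proof of Theorem 1

We analyze phase $j$ in four steps.

1. By strong convexity, a successful trial has $f(w)-f_*\le\|\nabla f(w)\|^2/(2\mu)\le\Delta_{j+1}$. Thus each phase starts in its sublevel set, and the final output is correct.
2. Let $K\ge K(2\Delta_j)$. By Proposition 1 and a union bound, the trial ends with $f(w)-f_*\le2^{-J}\Delta_j$ with probability at least $3/4$.
3. In that event, $\sum_iL_i\le n\mu K^2$ on the segment $[w_*,w]$. Hence
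$$\|\nabla f(w)\|^2\le\mu^2(nK^2+1)^2\|w-w_*\|^2\le2\mu(nK^2+1)^2\,2^{-J}\Delta_j\le\mu\Delta_j,$$
and the trial succeeds.
4. Every call to Halve has $f(\bar w)-f_*\le2^J\Delta$. A trial therefore costs $nK$ times a polynomial in $\log(2nK\bar K)$. Beyond $K(2\Delta_j)$, each further doubling occurs with probability at most $1/4$. The expected cost of the phase is $\tilde O(nK(2\Delta_j))$.

Summing over phases proves the first bound. Splitting the sum at $2\Delta_j=\delta$ proves the second. ∎

### 3.6 Comparing to All Other Algorithms

**Theorem 2.** *Fix integers $n\ge2$ and $K\ge1$, and numbers $\mu,\vartheta>0$. There is a dimension $d$ with the following property. For any randomized algorithm making at most $nK/96$ oracle calls, there is a problem (1) with $C^2$ components on which its output satisfies*
$$f(w)-f_*>\tfrac14\big(f(0)-f_*\big)>0$$
*with probability at least $3/4$. In this problem:*

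*(a) At each $w$, at most $4K+1$ of the $L_i(w)$ exceed $\vartheta$.*

*(b) $\max_wL_i(w)=48\mu K^2$ for every $i$.*

*(c) $\sum_i\|\nabla^2f_i(w)v\|\le200\mu K^2\sqrt{\min\{K,n\}}\,\|v\|$ for all $w,v$.*

See Appendix E for the proof. By (b), the lower bound holds even if the algorithm is told the global Lipschitz constant of every example.

Define the *complexity* of a class as the number of calls needed to reduce a known initial sub-optimality by a factor of 4, with probability $3/4$, in the worst case over all dimensions. Let $\|\cdot\|_E$ be a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. Write $E_k$ for the norm of a vector with $\min\{k,n\}$ ones and zeros elsewhere.

**Corollary 1.** *Let $n\ge2$ and $\kappa\ge1$. The following classes of problems (1) have the stated complexities up to logarithmic factors, and the method of Section 3.4 attains all of them.*

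| Assumption at every $w$ | Complexity |
|---|---|
| $\sum_iL_i(w)\le\mu\kappa$ | $n\kappa^{1/3}+\sqrt{n\kappa}$ |
| Each $f_i$ is $C^2$, and $\sum_i\lVert\nabla^2f_i(w)v\rVert\le\mu\kappa$ for all unit $v$ | $n\kappa^{2/5}+n^{3/4}\sqrt\kappa$ |
| $\lVert(L_1(w),\dots,L_n(w))\rVert_E\le1$ | $nK_E$, where $K_E=\min\{K\in\mathbb N:\mu K^2E_K\ge1\}$ |

*The upper bounds need the assumption only on $S_{2\Delta_0}$, with logarithmic dependence on $\bar K$.*

The proof is in Appendix F. The first two rows improve polynomially on the $n\sqrt\kappa$ bound for NAG as $n$ and $\kappa$ grow. Under the assumption $\max_iL_i(w)\le\mu\kappa/n$, the last row recovers the classic $n+\sqrt{n\kappa}$.

### 3.7 Complexity of Logistic Regression

For logistic regression, decreasing the regularizer gradually lets us avoid paying for the global constants (Appendix F).

**Corollary 2.** *Let the $f_i$ be logistic losses with $\|x_i\|\le1$, and let $\mu\le1$ and $0<\epsilon<f_*$. With $\kappa=1+f_*/\mu$, accuracy $\epsilon$ can be reached using*
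$$\tilde O\big((n\kappa^{1/3}+\sqrt{n\kappa})\log(2f_*/\epsilon)\big)$$
*expected calls, where $\tilde O$ hides powers of $\log(2n/\mu)$.*

If the data are separable with margin $\gamma$, then $\kappa\le2+\ln^2(n/\mu)/(2\gamma^2)$. The dependence on $1/\mu$ is then polylogarithmic, whereas the bound from fixed constants is $n/\sqrt\mu$.

## 4 Algorithms without Proximal Operators

Outside linear models, proximal operators may be expensive. When $n$ is large, most gradients are so close to $a_i$ that one gradient already evaluates $p_i$ accurately enough (Appendix G).

**Theorem 3.** *In the setting of Theorem 1, suppose that we know $L\ge\mu$ with*
$$\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|\qquad\text{for all }w,w'.$$
*Then the method can be run with only values and gradients. Its expected number of calls is*
$$\tilde O\Big(\sum_{0\le j<\log_2(\Delta_0/\epsilon)}\big[nK(2^{1-j}\Delta_0)+(L/\mu)^{5/2}\big]\Big),$$
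*where $\tilde O$ hides powers of $\log(2nL/\mu)$.*

Both of the first two rows of Corollary 1 imply this hypothesis with $L=\mu\kappa$. Those rows therefore also give the complexity for a value-and-gradient oracle when $n\ge\kappa^{5/2}$.

## 5 Conclusion

We have shown that a finite-sum method can exploit local Lipschitz constants even if they are unknown and move abruptly between examples. With proximal access, the cost at each level is governed by the largest few constants at one point at a time. For each class in Corollary 1, the resulting cost of a constant-factor reduction is optimal up to logarithms. Appendix H lists what remains open.

## Appendix A: Properties of the Envelope

The conjugate of $\chi$ is
$$\omega(y)=\int_0^{\|y\|}r\ln\Big(1+\frac t{\lambda r}\Big)dt.$$
Put $\sigma(y)=\lambda+\|y\|/r$. The Hessian of $\omega$ has radial eigenvalue $1/\sigma(y)$, and its other eigenvalues equal $r\ln(1+\|y\|/(\lambda r))/\|y\|$. Since $t/(1+t)\le\ln(1+t)\le t$,
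$$\sigma(y)^{-1}I\preceq\nabla^2\omega(y)\preceq\lambda^{-1}I. \tag{3}$$

Taking $u=w$ in (2) gives $p_i\le f_i$. The conjugate of $p_i$ is $p_i^*(g)=f_i^*(g)+\omega(g-a_i)$. Hence, for all $u$ and $w$,
$$p_i(w)\ge f_i(u)+\langle\nabla f_i(u),w-u\rangle-\omega(\nabla f_i(u)-a_i). \tag{4}$$

**Lemma 3.** *If an affine minorant of $p_i$ has slope $g$ and lies $\zeta$ below $p_i$ at $w$, then*
$$\|g-\nabla p_i(w)\|^2\le2\zeta\max\{\sigma(g-a_i),\sigma_i(w)\}.$$

*Proof.* The function $g'\mapsto p_i(w)+p_i^*(g')-\langle g',w\rangle$ has minimum $0$ at $\nabla p_i(w)$, and is at most $\zeta$ at $g$. By (3) and convexity of $\sigma$, it is strongly convex on the segment between these points with modulus $1/\max\{\sigma(g-a_i),\sigma_i(w)\}$. ∎

*Proof of Lemma 1.* Let $\sigma_+=\max\{\sigma_i(w),\sigma_i(w')\}$. Apply Lemma 3 to the tangent plane at each point, evaluated at the other, and add. This gives
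$$\|\nabla p_i(w)-\nabla p_i(w')\|^2\le\sigma_+\langle\nabla p_i(w)-\nabla p_i(w'),w-w'\rangle,$$
which implies the first claim. It follows that $|\sigma_i(w)-\sigma_i(w')|\le\sigma_+\|w-w'\|/r$, which implies the second. ∎

## Appendix B: Accuracy of the Envelope

We split each change of gradient into a part that is small in a sum of squares and a part that is small in a sum of norms. Write $M=\mu K^2$.

**Lemma 4.** *Let $\delta=f(w)-f_*$ and $K\ge K(\delta)$. Then $\nabla f_i(w)-\nabla f_i(w_*)=s_i+b_i$, where*
$$\sum_i\|s_i\|^2\le\Lambda M\delta,\qquad\sum_i\|b_i\|\le\sqrt{\Lambda kM\delta}.$$

*Proof.* Let $v=w-w_*$, $G_i(t)=\nabla f_i(w_*+tv)$ and $\ell_i(t)=L_i(w_*+tv)$ for $t\in[0,1]$. Each $G_i$ is Lipschitz, so $h_i=\langle G_i',v\rangle\ge0$ exists almost everywhere.

A convex function that is $\ell$-smooth on a ball has a $1/\ell$-cocoercive gradient on the concentric ball of a third the radius. Shrinking the ball gives $\|G_i'\|^2\le\ell_ih_i$ almost everywhere.

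The segment lies in $S_\delta$, so $h=\sum_ih_i\le nM\|v\|^2$. Taylor's formula gives
$$\int_0^1(1-t)h(t)\,dt=\delta-\frac\mu2\|v\|^2.$$
For the weight $q(t)=\max\{1-t,1/(nK)\}$, we therefore have
$$\int_0^1qh\le\delta-\frac\mu2\|v\|^2+\frac{nM\|v\|^2}{2n^2K^2}\le\delta,\qquad\int_0^1\frac1q=1+\ln(nK)\le\Lambda.$$

Let $s_i$ be the integral of $G_i'$ over the times with $\ell_i\le M$, and let $b_i$ be the integral over the remaining times. By Cauchy–Schwarz,
$$\sum_i\|s_i\|^2\le M\sum_i\Big(\int\sqrt{h_i}\Big)^2\le M\Lambda\sum_i\int qh_i\le\Lambda M\delta.$$
At any one time, fewer than $k$ indices have $\ell_i>M$, and their constants sum to at most $kM$. Hence
$$\sum_i\|b_i\|\le\int\sum_{i:\ell_i>M}\sqrt{\ell_ih_i}\le\sqrt{kM}\int\sqrt h\le\sqrt{\Lambda kM\delta}.\qquad∎$$

*Proof of Lemma 2.* Let $w\in S_{2\Delta}$. Apply Lemma 4 to $w$ and to $\bar w$, and use $(1+\sqrt2)^2\le6$. This gives $\nabla f_i(w)-a_i=s_i+b_i$ with
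$$\sum_i\|s_i\|^2\le6\Lambda M\Delta=\frac{\lambda\Delta}{16},\qquad\sum_i\|b_i\|\le B:=\frac{\sqrt{k\lambda\Delta}}4.$$
By convexity,
$$\omega(s_i+b_i)\le\frac{\omega(2s_i)+\omega(2b_i)}2\le\frac{\|s_i\|^2}\lambda+r\|b_i\|\ln\Big(1+\frac{2B}{\lambda r}\Big).$$
Here $rB=\Delta/(32\Lambda)$ and $2B/(\lambda r)=4\Lambda k$. Also $\ln(1+4\Lambda k)\le\ln(5\Lambda)+\Lambda-2\le2\Lambda$. Therefore
$$\sum_i\omega(\nabla f_i(w)-a_i)\le\frac\Delta8\qquad\text{for all }w\in S_{2\Delta}. \tag{5}$$

Taking $u=w$ in (4) shows that $f-\Delta/8\le P\le f$ on $S_{2\Delta}$. If $w\notin S_{2\Delta}$, the segment $[w_*,w]$ contains a point $w'$ with $f(w')=f_*+2\Delta$. Since $P(w')\ge f_*+15\Delta/8>P(w_*)$, convexity gives $P(w)\ge f_*+15\Delta/8$. This proves (a) and (b).

For (c), let $y_i=\nabla f_i(w_*)-a_i$, and let $\zeta_i$ be the slack in (4) with $u=w_*$. Since $\sum_i\nabla f_i(w_*)=-\mu w_*$, inequality (5) gives
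$$\sum_i\zeta_i=P(w)-f_*-\frac\mu2\|w-w_*\|^2+\sum_i\omega(y_i)\le P(w)-f_*+\frac\Delta8.$$
If $\sigma_i(w)\ge2\sigma(y_i)$, Lemma 3 gives $r^2\sigma_i(w)^2/4\le2\zeta_i\sigma_i(w)$. Thus in all cases
$$\sigma_i(w)\le2\sigma(y_i)+8\zeta_i/r^2.$$
Similarly, (3) gives $\omega(y_i)\ge\|y_i\|^2/(2\sigma(y_i))$, and hence $\sigma(y_i)\le2\lambda+8\omega(y_i)/r^2$. Sum these bounds and use (5) and $1/r^2=\lambda m/\Delta$. ∎

## Appendix C: Evaluations and the Inner Loop

### C.1 Evaluating an Envelope

Let $\varphi(u)=f_i(u)-\langle a_i,u\rangle$ and $b=\|\nabla\varphi(w)\|$. We return the minorant (4) for a suitable $u$. With $v=w-u$ and $y=\nabla\varphi(u)$, its error at $w$ is at most
$$\chi(v)+\omega(y)-\langle y,v\rangle. \tag{6}$$
If $b=0$, take $u=w$.

Otherwise, let $u_s$ minimize $\varphi(u)+\frac s2\|u-w\|^2$. This requires one oracle call, at $(i,w+a_i/s,s)$. The corresponding vectors satisfy $y_s=sv_s\ne0$. Monotonicity of $\nabla\varphi$ implies that $\|v_s\|$ is nonincreasing in $s$, that $\|y_s\|$ is nondecreasing, and that $\|y_s\|\le b$.

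The minimizer $u^\circ$ in (2) satisfies $v^\circ=\nabla\omega(y^\circ)$. By (3), it equals $u_{s^\circ}$ for some $s^\circ\in[\lambda,\lambda+b/r]$. In particular,
$$\|\nabla p_i(w)-a_i\|=\|y^\circ\|\le\|\nabla f_i(w)-a_i\|. \tag{7}$$
The function $s\mapsto\|\nabla\omega(y_s)\|-\|v_s\|$ is strictly increasing and vanishes at $s^\circ$. For any $\iota>0$, bisection therefore finds $s\in[s^\circ,(1+\iota)s^\circ]$ in $O(\log(2+b/(\iota\lambda r)))$ calls.

Expression (6) vanishes at $s^\circ$. At $s$ we have
$$\frac{\|v^\circ\|}{1+\iota}\le\|v_s\|\le\|v^\circ\|\le\frac b\lambda,\qquad\|y^\circ\|\le\|y_s\|\le(1+\iota)\|y^\circ\|.$$
So the first term of (6) does not increase, and each of the other two increases by at most $\iota b^2/\lambda$. Taking $\iota=\lambda\tau/(2nb^2)$ gives $\tau_i(w)\le\tau/n$.

### C.2 SVRG on a Ball

Fix a round of Halve. Since $\tau\le\lambda r^2/8$, Lemma 3 shows that $\sigma(g_i(u)-a_i)$ and $\sigma_i(u)$ are always within a factor of 2 of each other. Combining this with Lemma 1, for $\|u-c\|\le r/2$ we have
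$$\tilde\sigma_i/4\le\sigma_i(u)\le4\tilde\sigma_i,\qquad\|g_i(u)-\nabla p_i(u)\|^2\le16\tilde\sigma_i\tau_i(u). \tag{8}$$

Write $Q=F+\psi$, where $F=\sum_ip_i$ and $\psi$ contains the two quadratics and the indicator of the ball. Let $\bar g=\sum_ig_i$, $\pi_i=\tilde\sigma_i/(n\alpha)$ and $\eta=1/(320n\alpha)$.

An *epoch* starts at $u=\tilde u$ and takes $N=1000n$ steps. Each step draws $i\sim\pi$ and sets
$$\xi=\bar g(\tilde u)+\frac{g_i(u)-g_i(\tilde u)}{\pi_i},\qquad u^+=\arg\min_v\Big\{\langle\xi,v\rangle+\psi(v)+\frac{\|v-u\|^2}{2\eta}\Big\}.$$
The average of the $N$ new points becomes the next $\tilde u$. We start from $\tilde u=c$ and obtain $\tilde w$ after $\lceil\log_2(1+r\|\bar g(c)+\mu c\|/\tau)\rceil$ epochs.

**Lemma 5.** *If $\hat w$ minimizes $Q$ on the ball, then $\mathbb E[Q(\tilde w)-Q(\hat w)]\le5\tau$.*

*Proof.* Let $q(u)=Q(u)-Q(\hat w)$ and
$$B_i(u)=p_i(u)-p_i(\hat w)-\langle\nabla p_i(\hat w),u-\hat w\rangle.$$
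Optimality of $\hat w$ gives $\sum_iB_i(u)\le q(u)$. Lemma 3 and (8) give $\|\nabla p_i(u)-\nabla p_i(\hat w)\|^2\le8\tilde\sigma_iB_i(u)$.

Split $g_i(u)-g_i(\tilde u)$ into four differences through $\nabla p_i(u)$, $\nabla p_i(\hat w)$ and $\nabla p_i(\tilde u)$. This gives
$$\mathbb E\|\xi-\bar g(u)\|^2\le32n\alpha\big(q(u)+q(\tilde u)+4\tau\big).$$
Also $\mathbb E\xi=\bar g(u)$, and $\|\bar g(u)-\nabla F(u)\|^2\le16n\alpha\tau$ by (8) and Cauchy–Schwarz.

The function $F$ is $4n\alpha$-smooth on the ball, and $F(u)\le F(\hat w)+\tau+\langle\bar g(u),u-\hat w\rangle$. The optimality condition for $u^+$ and Young's inequality then yield
$$q(u^+)\le\tau+\langle\bar g(u)-\xi,u-\hat w\rangle+\eta\|\nabla F(u)-\xi\|^2+\frac{\|u-\hat w\|^2-\|u^+-\hat w\|^2}{2\eta}.$$
The inner product has mean zero. The third term has mean at most $0.1(q(u)+q(\tilde u))+0.45\tau$.

Sum over the epoch, and use $\|\tilde u-\hat w\|^2/(2\eta)\le320n\,q(\tilde u)$. We obtain
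$$0.9\sum_{t=1}^N\mathbb Eq(u_t)\le(0.1+0.1N+320n)\,q(\tilde u)+1.45N\tau.$$
By convexity, the next $\tilde u$ has expected error at most $q(\tilde u)/2+2\tau$. The initial error is $q(c)\le\tau+r\|\bar g(c)+\mu c\|/2$, so the chosen number of epochs suffices. ∎

## Appendix D: Proof of Proposition 1

**Progress of an exact round.** Assume that the triple is valid. Define
$$A=P(w)-f_*,\qquad\Phi=A+\frac\mu2\|z-w_*\|^2.$$
Initially $\Phi\le2\Delta$, and $\Phi\ge-\Delta/8$ always. Step 4 increases $A$ by at most $\tau$, and $\lceil10T\rceil\tau\le\Delta/8$. In particular, $A\le2\Delta$ throughout.

Consider a round with $A\ge\Delta/4$. Let $\hat w$ be as in Lemma 5, and put
$$\hat A=P(\hat w)-f_*,\qquad\hat z=z+(\hat w-c)/\theta.$$
Optimality gives $\nabla P(\hat w)=\nu(c-\hat w)$ for some $\nu\ge\alpha\ge\lambda$. We have $\nu=\alpha$ if $\hat w$ is interior to the ball.

Let $o=(1-\theta)w+\theta w_*$, so that $P(o)-f_*\le(1-\theta)A$. Convexity gives
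$$\hat A-(1-\theta)A\le\nu\langle c-\hat w,\hat w-o\rangle=\frac\nu2\big(\theta^2\|z-w_*\|^2-\theta^2\|\hat z-w_*\|^2-\|\hat w-c\|^2\big).$$
Multiply by $\gamma=\lambda/\nu\le1$ and use $\lambda\theta^2=\mu$. Considering the two signs of $\hat A-A$ separately, we obtain
$$\min\{A,\hat A\}+\frac\mu2\|\hat z-w_*\|^2\le\Phi-\gamma\theta\max\{A,\hat A\}-\frac\lambda2\|\hat w-c\|^2. \tag{9}$$
By (8) and Lemma 2(c),
$$\alpha\le\lambda\Big[16+\frac mn\Big(12+32\frac{\hat A}\Delta\Big)\Big]\le\lambda\Big(64+\frac{80m}n\Big)\frac{\max\{A,\hat A\}}\Delta. \tag{10}$$

If $\hat w$ is interior, (10) shows that the first subtracted term in (9) is at least $\theta\Delta/(64+80m/n)$. If $\hat w$ is on the boundary, the second equals $\Delta/(8m)$. In both cases the decrease is at least $\Delta/T$.

**Inexactness.** Let $\zeta=Q(\tilde w)-Q(\hat w)$, so that $\|\tilde w-\hat w\|\le\sqrt{2\zeta/\alpha}$. If $\hat A<A$, the first inequality in (10) gives $\alpha r^2\le92\Delta$. Then
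$$P(\tilde w)-P(\hat w)\le\zeta+\frac{\alpha r}2\|\tilde w-\hat w\|\le\zeta+7\sqrt{\Delta\zeta}.$$
So whether or not $\hat A<A$, the new value of $A$ is at most $\min\{A,\hat A\}+\tau+\zeta+7\sqrt{\Delta\zeta}$.

The new $z$ is within $\sqrt{2\zeta/\mu}$ of $\Pi\hat z$, and both points are within $2R$ of $w_*$. Since $\Pi w_*=w_*$, the new value of $\frac\mu2\|z-w_*\|^2$ is at most $\frac\mu2\|\hat z-w_*\|^2+4\sqrt{\Delta\zeta}$.

By Lemma 5, the expected total error is at most
$$6\tau+11\sqrt{5\Delta\tau}\le31\sqrt{\Delta\tau}=\frac\Delta{2T}.$$

**Success probability.** Every round that begins with $A\ge\Delta/4$ decreases $\Phi$ by at least $\Delta/(2T)$ in conditional expectation. The expected number of rounds performed before $A$ first falls below $\Delta/4$ is therefore at most $17T/4$. By Markov's inequality, this happens within $\lceil10T\rceil$ rounds with probability at least $1/2$. The final value of $A$ is then at most $3\Delta/8$, and Lemma 2(b) gives $f(w)-f_*\le\Delta/2$.

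**Cost.** Now allow any triple. Each point in the ball around $c$ has the form $(1-\theta)w+\theta z'$ with $\|z'-z\|\le r/(2\theta)\le R$. By induction, all evaluations are requested within $2R$ of $\bar w$.

Globally, $\sum_iL_i\le n\mu\bar K^2$. Together with (7) and (8), this bounds the arguments of all logarithms in Appendix C by a polynomial in $n$, $K$, $\bar K$ and $1+(f(\bar w)-f_*)/\Delta$. There are $O(\Lambda^{5/2}K)$ rounds. Each uses $O(n)$ evaluations, plus $O(n)$ per epoch. ∎

## Appendix E: Proof of Theorem 2

**Construction.** Let $N=4K$, $\ell=\mu N^2$ and $\rho=4/N\le1$. We use a small parameter $\eta>0$, and $o(1)$ denotes a quantity that vanishes with $\eta$, uniformly in the dimension.

Write $w=(u,w^1,\dots,w^N)$ with $u\in\mathbb R$ and $w^t\in\mathbb R^D$. Draw independent uniform unit vectors $v_t\in\mathbb R^D$. Put $\xi_t=\langle v_t,w^t\rangle$, $\xi_0=1$ and $w^0=0$.

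Fix two disjoint sets of $n'=\lfloor n/2\rfloor$ examples. Independently draw each owner $\pi(t)$ uniformly from the first set for odd $t$, and from the second set for even $t$.

Let $H(s)=\max_{0\le a\le\rho}(as-a^2/2)$. Let $h$ be its convolution with a smooth probability density on $[0,\eta]$. Then
$$H(s-\eta)\le h(s)\le H(s),\qquad0\le h'\le\rho,\qquad0\le h''\le1,$$
and $h(s)=0$ for $s\le0$.

Choose convex $C^2$ functions $\psi_i$ that vanish for $u\le0$. Require their second derivatives to have disjoint supports and maximum $3\ell$. Define
$$m_t(w)=\eta\sqrt{1+\|w^{t-1}\|^2+\|w^t\|^2},$$
$$f_i(w)=\psi_i(u)+\ell\sum_{t=1}^Nm_t(w)+\ell\sum_{t:\pi(t)=i}h\big(\xi_{t-1}-\xi_t-m_t(w)\big).$$
We call the terms of the last sum *links*. The map $(s,a)\mapsto a+h(s-a)$ is convex and nondecreasing in $a$, so each $f_i$ is convex.

**Constants.** Let $e_t=\nabla(\xi_{t-1}-\xi_t)$. Apart from the coordinate $u$, the Hessian of $f_i$ is
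$$\ell\sum_{t:\pi(t)=i}h''(\cdot)\,e_te_t^\top+o(1).$$
The vectors $e_t$ with a common owner are orthogonal and have $\|e_t\|^2\le2$. This matrix therefore has norm at most $2\ell+o(1)$ for an owner, and $o(1)$ otherwise. Since $3\ell=48\mu K^2$, properties (a) and (b) follow.

There are at most $\min\{N,n\}$ owners, and $\sum_t\langle e_t,v\rangle^2\le4\|v\|^2$. Cauchy–Schwarz gives
$$\sum_i\|\nabla^2f_i(w)v\|\le\big(\ell\sqrt{8\min\{N,n\}}+3\ell+o(1)\big)\|v\|,$$
which proves (c).

**Values.** We have $f\ge0$ and $f(0)\le\ell\rho+o(1)=4\mu N+o(1)$. Evaluating at $u=0$ and $w^t=(1-t/N)v_t$ gives $f_*\le\frac23\mu N+o(1)$. The value $f(0)-f_*$ does not depend on the random choices.

Call block $t$ of a point *uncorrelated* if $|\xi_t|\le\eta\|w^t\|/2$. Suppose that block $K$ is uncorrelated, so that $\xi_K\le m_K$. For every $s$ we have
$$m_t+h(s-m_t)\ge\rho s-\rho\eta-\rho^2/2.$$
Sum this over the first $K$ links, and absorb $\rho\xi_K$ into a second copy of $m_K$, which is available because $n\ge2$. We get
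$$f(w)\ge\ell(\rho-K\rho^2/2)-o(1)=2\mu N-o(1).$$
For small $\eta$, every such point has $f(w)-f_*>\frac14(f(0)-f_*)$. The point $0$ is one of them, so $f(0)>f_*$.

**A simulated oracle.** Keep a counter $j$, initially $0$. On a call to example $i$, first increment $j$ if $j<N$ and $i=\pi(j+1)$. Then answer using $f_i$ with all links $t>j$ deleted.

We claim that this answer is correct if all blocks $t>j$ of the query are uncorrelated. After the update, $i$ does not own link $j+1$, because consecutive links have different owners. Each deleted link of $f_i$ thus involves only blocks beyond $j$. Its argument is negative, so it vanishes near the query.

The truncated function is also invariant under orthogonal maps of each block beyond $j$. Each such block of its proximal point is therefore a multiple of the corresponding query block, and remains uncorrelated. The deleted links vanish near the proximal point too, which proves the claim.

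In the simulated run, a query or output chosen while $j<t$ does not depend on $v_t$. By Chebyshev's inequality, it fails to be uncorrelated in block $t$ with probability at most $4/(\eta^2D)$. For large $D$, with probability at least $7/8$ there is no such failure, and the true and simulated runs agree.

**Counting calls.** While the counter equals $j$, the sequence of queried indices does not depend on $\pi(j+1)$ until that index is hit. The probability that the counter advances within $n'/16$ calls is thus at most $1/16$.

To reach $j=K$ within $nK/96\le n'K/32$ calls, at least $K/2$ of the first $K$ advances must be this fast. By Markov's inequality, this has probability at most $1/8$.

With probability at least $3/4$, block $K$ of the output is therefore uncorrelated. Averaging over the $v_t$ and $\pi$ gives a fixed instance with the same guarantee. ∎

## Appendix F: Proofs of the Corollaries

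*Proof of Corollary 1.* We start with the last row. Averaging over permutations and sign changes shows that the largest $\min\{K,n\}$ local constants have mean at most $1/E_K$. Hence $K(2\Delta_0)\le K_E$. Theorem 1 and Markov's inequality give the upper bound.

If $K_E\ge8$, apply Theorem 2 with $K=\lfloor(K_E-1)/7\rfloor$. The vector of local constants has norm at most
$$\tfrac{48}{49}\,\mu(K_E-1)^2E_{K_E-1}+\vartheta E_n,$$
which is below $1$ for small $\vartheta$. This gives the lower bound $\Omega(nK_E)$.

An $\Omega(n)$ bound holds in every row, and covers the remaining cases. Take $d=1$, let one uniformly random component be $\pm w$ with a random sign, and let the others be zero. With at most $n/8$ calls, the success probability is at most $1/8+1/2$.

The first row is the case $E_K=\min\{K,n\}/(\mu\kappa)$. It gives $K_E=\lceil\max\{\kappa^{1/3},\sqrt{\kappa/n}\}\rceil$.

For the second row, fix $w$ and any $k$ examples. Let $v_i$ be a top unit eigenvector of $\nabla^2f_i(w)$. Put $v=k^{-1/2}\sum_i\varepsilon_iv_i$ with independent random signs $\varepsilon_i$. Then $\mathbb E\|v\|\le1$, and Jensen's inequality gives
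$$\mathbb E\|\nabla^2f_i(w)v\|\ge\big\|\mathbb E[\varepsilon_i\nabla^2f_i(w)v]\big\|=L_i(w)/\sqrt k.$$
These $k$ constants therefore have mean at most $\mu\kappa/\sqrt k$. It follows that
$$K(2\Delta_0)\le\big\lceil\max\{\kappa^{2/5},n^{-1/4}\sqrt\kappa\}\big\rceil.$$
For the lower bound, use Theorem 2(c) with the largest $K$ satisfying $200K^2\sqrt{\min\{K,n\}}\le\kappa$. If $\kappa<200$, use the $\Omega(n)$ bound. ∎

*Proof of Corollary 2.* Let $F(\nu)$ be the optimal value with regularization parameter $\nu$. The ratio $F(\nu)/\nu$ is nonincreasing, so $F(2\nu)\le2F(\nu)$.

Start with $\nu=2^J\mu\in[1,2)$. There $\bar K=1$ and $F(\nu)\ge\min\{1/2,\ln(1+1/e)\}>0.3$. Theorem 1 with $w_0=0$ and $\Delta_0=n$ finds a point of value at most $2F(\nu)$ in $\tilde O(n)$ calls.

Now halve $\nu$. The current point has value at most $4F(\nu)$, and we use its value as $\Delta_0$. On $S_{2\Delta_0}$, Section 3.1 gives
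$$\frac1\nu\sum_iL_i(w)\le\frac{9F(\nu)}\nu\le\frac{9f_*}\mu.$$
Two phases therefore restore a value of at most $2F(\nu)$, at an expected cost of $\tilde O(n\kappa^{1/3}+\sqrt{n\kappa})$. Repeat until $\nu=\mu$, and then continue to accuracy $\epsilon$. ∎

## Appendix G: Proof of Theorem 3

Only the evaluations change. Put $\kappa=L/\mu$. Each $f_i$ is $L$-smooth, so $\bar K\le\lceil\sqrt\kappa\rceil$.

At an evaluation point $w$, let $b_i=\|\nabla f_i(w)-a_i\|$. Appendix D gives $\|w-\bar w\|\le2R$, so $\sum_ib_i\le2LR$. Call $i$ *cheap* at $w$ if $b_i\le\lambda\tau/(2LR)$, and *expensive* otherwise.

**Cheap indices.** Use (4) with $u=w$. The error is at most $b_i^2/(2\lambda)$, and these errors sum to at most $\tau/2$.

**Expensive indices.** Their number is at most
$$\frac{4L^2R^2}{\lambda\tau}=8\cdot62^2\kappa^2(T\theta)^2=O(\Lambda^4\kappa^2).$$
For each of them, minimize $\varphi(u)+\chi(w-u)$ by the accelerated composite gradient method, starting at $w$. Here $\varphi$ is convex and $L$-smooth, while $\chi$ is known and $\lambda$-strongly convex. Under these conditions, $O\big(\sqrt{1+L/\lambda}\,\log((2+L/\lambda)/\iota)\big)$ gradients multiply the distance to the minimizer by at most $\iota$ (Nesterov, 2013).

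The initial distance is at most $b_i/\lambda$. In the notation of Appendix C.1, the error of (4) at $w$ equals
$$\big[\varphi(u^\circ)-\varphi(u)-\langle y,u^\circ-u\rangle\big]+\big[\chi(v^\circ)+\omega(y)-\langle y,v^\circ\rangle\big].$$
By smoothness and (3), this is at most $\frac12(L+L^2/\lambda)\|u-u^\circ\|^2$. An error of $\tau/(2n)$ thus costs $\tilde O(1+\sqrt\kappa/K)$ gradients.

**Sampled steps.** By (7), we have $\tilde\sigma_i\le2\sigma_i(c)\le2\lambda+2\|\nabla f_i(c)-a_i\|/r$. Since $\alpha\ge\lambda$, an SVRG step draws an expensive index with probability at most
$$\frac1n\Big(O(\Lambda^4\kappa^2)+\frac{4LR}{\lambda r}\Big)=\tilde O(\kappa^2/n).$$
Here we used $LR/(\lambda r)=\kappa\theta\sqrt{2m}$.

A call to Halve therefore has expected cost $\tilde O(nK+\kappa^2K+\kappa^{5/2})$. Repeating the argument of Section 3.5, and using $K(2\Delta_j)\le\lceil\sqrt\kappa\rceil$, completes the proof. ∎

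## Appendix H: Open Problems

**Gradient oracles with few examples.** We do not know whether the additive term in Theorem 3 is necessary. The tight complexity without proximal operators remains open when $\kappa$ is large relative to $n$.

**Logarithmic factors.** Theorem 2 concerns a constant-factor reduction in high dimension. It does not show that the full cost must be paid again at every level. We have also not optimized the constants or logarithms of the algorithm.

**Other settings.** Our method uses an explicit regularizer with known $\mu$. It would be useful to adapt to a local strong-convexity constant as well, and to find an analogue of the envelope for coordinate descent.
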